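# The Price of Improving on Leave-One-Out Stable Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out stable conformal prediction (`LOO-StabCP`) answers $m$ prediction requests from one model fit. For convex stochastic gradient descent (SGD) with stability bound $\tau$, it tracks full conformal prediction to within $2\tau$. We prove that the constant $2$ is a sharp computational threshold. For every fixed $\epsilon<2$, any method that accesses the model through predictions and gradients, and guarantees error $\epsilon\tau$, needs the equivalent of $\Omega(m\eta\varphi)$ further fits. Here $\eta$ is the learning rate and $\varphi$ is the smoothness constant. When $\eta\asymp1/\varphi$, a one percent improvement therefore costs as much, up to a constant, as refitting for every request. More generally, the optimal cost is $\Theta(m\min\{1,\eta\varphi/\epsilon^2\})$ fits. If a small fraction of requests may be missed and the learning rate is small, the threshold moves to exactly $1+1/\sqrt2$.

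## 1 Introduction

*Conformal prediction* (CP) turns a learning algorithm into prediction sets with finite-sample coverage (Vovk et al., 2005). From training data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ and test covariates $X_{n+1},\dots,X_{n+m}$, it produces sets that satisfy, for i.i.d. data,
$$\mathbb P\big(Y_{n+j}\in\mathcal C_j\big)\ge1-\alpha,\qquad j\in[m].$$
*Full conformal* (`FullCP`) uses all the data for both fitting and calibration, but retrains for every test point and every candidate response.

Algorithmic stability offers a shortcut. Ndiaye (2022) used it to enclose the `FullCP` set with one fit per test point. Lee and Zhang (2025) introduced `LOO-StabCP`, which encloses all $m$ sets with one fit in total, at the price of a worst-case correction to each interval. One might hope that a few more fits, shared among the requests, would recover part of this correction. Tightness results for stability bounds (Zhang et al., 2022) do not settle the question, because a large perturbation can still be cheap to compute.

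In this paper, we settle it for convex SGD, under the assumptions of Lee and Zhang's Theorem 3. Our main result is an unconditional lower bound. Reducing their worst-case error by any fixed fraction takes work proportional to $m$, and no sharing among requests saves more than a constant factor. Two algorithms show that the rate and both of its threshold constants are sharp. We know of no earlier lower bound on the number of gradient evaluations needed to approximate `FullCP`.

## 2 Prior Works on Accelerating Full Conformal

**Full conformal with SGD.** A *request* is a test covariate with a candidate response, $(X_{n+j},y_j)$. SGD runs for $R$ epochs with learning rate $\eta$. Its *schedule* consists of $R$ permutations of $[n]\cup\{\star\}$. The *base run* skips the slot $\star$ and returns $\hat\theta$. The run that puts $(X_{n+j},y)$ in that slot returns $\hat\theta_j^y$. Coverage uses a uniformly random schedule, whereas our results hold for every fixed schedule.

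Fix $\alpha\in[1/(n+1),1)$, and let $Q(\theta)$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the scores $|Y_i-f_\theta(X_i)|$, $i\in[n]$. Define the *margin*
$$\Gamma_j(y)=\big|y-f_{\hat\theta_j^y}(X_{n+j})\big|-Q(\hat\theta_j^y).$$
The `FullCP` set is $\{y\in\mathcal Y:\Gamma_j(y)\le0\}$.

**Leave-one-out stable conformal.** We use Lee and Zhang's conditions, with constants common to all data points.

**Definition 1 (Admissible Instance).** An instance is *admissible* if $\eta\varphi\le2$ and, for all $i\in[n+m]$ and $y\in\mathcal Y$: 1) $\ell(y,f_\theta(X_i))$ is convex and $\rho$-Lipschitz in $\theta$; 2) it is $\varphi$-smooth, meaning that its gradient is $\varphi$-Lipschitz; and 3) $f_\theta(X_i)$ is $\nu$-Lipschitz in $\theta$. The dimension of $\theta$ is arbitrary.

Throughout, we write
$$T=nR,\qquad h=\eta\varphi,\qquad \tau=R\eta\rho\nu .$$
Lee and Zhang show that $\|\hat\theta_j^y-\hat\theta\|\le R\eta\rho$. Hence the margin $\Gamma_j^0$ computed at $\hat\theta$ satisfies $|\Gamma_j-\Gamma_j^0|\le2\tau$. `LOO-StabCP` returns $\{\Gamma_j^0\le2\tau\}$, which lies between $\{\Gamma_j\le0\}$ and $\{\Gamma_j\le4\tau\}$.

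**Approximate refitting.** Influence functions and Newton steps have been used to accelerate `FullCP` (Abad Martinez et al., 2023) and the jackknife+ (Cong and Liu, 2026). Bhattacharyya et al. (2026) correct approximations to `FullCP` so that they have distribution-free guarantees. Hara et al. (2019) and Wu et al. (2020) approximate retraining from a cached trajectory. The closest positive result is due to Gunn (2026), who answers deletion queries to error $\epsilon$ after precomputation worth $\tilde O(\epsilon^{-2})$ fits. That result assumes decay of all Taylor coefficients of the training map. Our lower bound shows that Definition 1 alone allows no comparable amortization for conformal requests.

## 3 The Cost of Improving on LOO-StabCP

### 3.1 Accuracy, cost and general framework

A method knows the labels, the loss $\ell$, the constants and the schedule. It learns about the model through *calls*. A call $(i,y,\theta)$ returns $f_\theta(X_i)$ and $\nabla_\theta\ell(y,f_\theta(X_i))$. Calls may be randomized and adaptive, at arbitrary $\theta$.

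Two things are free of charge. The first is the base run, with its iterates and gradients. The second is one final, non-adaptive batch of $m(n+1)$ predictions, enough to score one model per request. Thus we charge only for extra training.

**Definition 2 (Accuracy and Cost).** A method returning $\hat\Gamma_1,\dots,\hat\Gamma_m$ is *uniformly $(\epsilon,\delta)$-accurate* if, on every admissible instance,
$$\mathbb P\big(|\hat\Gamma_j-\Gamma_j(y_j)|>\epsilon\tau\big)\le\delta\quad\text{for each }j\in[m].$$
It is *$(\epsilon,\delta)$-accurate on average* if the mean of these $m$ probabilities is at most $\delta$. Its *cost*, in fits, is its worst-case expected number of paid calls divided by $T$.

The estimate $\Gamma_j^0(y_j)$ behind `LOO-StabCP` is uniformly $(2,0)$-accurate at zero cost. Table 1 summarizes what further accuracy costs.

| Target error $\epsilon\tau$ | Uniformly | On average |
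|---|---|---|
| $\epsilon\ge2$ | $0$ | $0$ |
| $1+1/\sqrt2<\epsilon<2$ | $\Theta(mh)$ | $O(1+m/n)$ if $hR$ is small |
| $\epsilon<1+1/\sqrt2$ | $\Theta(m\min\{1,h/\epsilon^2\})$ | $\Theta(m\min\{1,h/\epsilon^2\})$ |

*Table 1: Optimal cost for $\delta=1/3$, under the conditions of Theorem 1. Constants depend on $\alpha$ and on the distance from $\epsilon$ to the relevant threshold.*

### 3.2 The lower bound

**Theorem 1.** *Let $\epsilon^*=2$ for uniform accuracy and $\epsilon^*=1+1/\sqrt2$ for accuracy on average. For every $\alpha\in(0,1)$ and $\epsilon_0<\epsilon^*$, there are $c,C>0$ with the following property. Suppose $C\le R\le\sqrt n$ and $hT\ge C$. Then, for every $m\ge1$, every $\epsilon\in(0,\epsilon_0]$ and every schedule, each $(\epsilon,1/3)$-accurate method has cost at least*
$$c\,m\min\{1,h/\epsilon^2\}.$$
*The same bound holds for methods that return sets $\mathcal C_j$, when success for request $j$ means $\{\Gamma_j\le0\}\subseteq\mathcal C_j\subseteq\{\Gamma_j\le2\epsilon\tau\}$.*

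The last statement shows that the worst-case slack $4\tau$ of `LOO-StabCP` is optimal, including its constant, among enclosures of `FullCP` that cost $o(mh)$ fits.

In the hard instance, a request first accumulates a perturbation of almost the maximal length $R\eta\rho$. The last epochs then rotate it into the span of many hidden directions. The rotation uses many small projections, so it loses almost no length. The predictions respond only when a fixed fraction of these directions is present, and a single call reveals only boundedly many of them.

Hiding random directions in high dimension is a standard device in oracle complexity (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Convex losses that steer the iterates appear in Amir et al. (2021). The new task is to hide nearly the entire perturbation, separately for every request, while keeping all losses convex and smooth.

### 3.3 Matching upper bounds

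#### 3.3.1 Thinned replay attains the rate

The rate is attained by replaying a random subset of the SGD steps. The cached gradients serve as control variates, as in SVRG (Johnson and Zhang, 2013). Write $\ell_i(\theta)$ for the loss of point $i$, with response $y_j$ when $i=n+j$.

> **Algorithm 1: Thinned Replay**
>
> **Input:** Base run, request $j$, tolerance $\omega$ with $h<\omega^2\le1$.
>
> 1. Set $\Delta=0$, $q=h/\omega^2$ and $q'=\min\{1,1/(R\omega^2)\}$.
> 2. Go through the schedule, with $\theta$ denoting the current base iterate.
>    - At slot $i\in[n]$, with probability $q$, subtract $(\eta/q)\{\nabla\ell_i(\theta+\Delta)-\nabla\ell_i(\theta)\}$ from $\Delta$.
>    - At slot $\star$, with probability $q'$, subtract $(\eta/q')\nabla\ell_{n+j}(\theta+\Delta)$ from $\Delta$.
>
> **Output:** $\hat\theta+\Delta$.

**Theorem 2.** *Suppose $hT\ge1$, $\epsilon\in(0,2]$ and $\delta\in(0,1/3]$. There is a uniformly $(\epsilon,\delta)$-accurate method of cost $O\big(m\min\{1,h/\epsilon^2\}\log(1/\delta)\big)$, with an absolute constant.*

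#### 3.3.2 Pilot refits attain the second threshold

Algorithm 1 treats the requests separately. For accuracy on average, they can also share work. The reason is geometric: only boundedly many vectors in a unit ball can be pairwise much farther apart than $\sqrt2$ (Rankin, 1955). A few refits therefore locate the quantile for most requests within a range of about $\sqrt2\tau$, in place of $2\tau$.

> **Algorithm 2: Pilot Refits**
>
> **Input:** Base run, all requests, $\beta,\delta\in(0,1)$.
>
> 1. Let $\theta^{(s)}$ be the base iterate at the $s$-th slot $\star$. Compute $\mathbf g_j=(\nabla\ell_{n+j}(\theta^{(s)}))_{s\in[R]}/(\rho\sqrt R)$ for $j\in[m]$.
> 2. Draw $\lfloor2/(\beta\delta)\rfloor$ *pilots* independently and uniformly from $[m]$, and refit for each.
> 3. Let $Q_j^+$ be the largest $Q(\hat\theta_l^{y_l})$ among pilots $l$ with $\langle\mathbf g_j,\mathbf g_l\rangle>-\beta$, or $0$ if there is none.
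>
> **Output:** $\hat\Gamma_j=|y_j-f_{\hat\theta}(X_{n+j})|-Q_j^++(\sqrt2+\beta+hR)\tau/2$.

**Theorem 3.** *Algorithm 2 costs at most $4/(\beta\delta)+m/n$ fits. It is $(\epsilon,\delta)$-accurate on average with*
$$\epsilon=1+\frac1{\sqrt2}+\frac{\beta+hR}{2}.$$

For example, take $m=n\to\infty$, $h=n^{-1/2}$ and a large fixed $R$. Accuracy on average costs $\Theta(\sqrt n)$ fits for every fixed $\epsilon<1+1/\sqrt2$. It costs $O(1)$ fits for every fixed $\epsilon>1+1/\sqrt2$.

## 4 Conclusion and Future Work

For convex SGD, `LOO-StabCP` attains exactly the best uniform accuracy available at cost $o(m\eta\varphi)$. Three questions remain. First, Theorem 1 concerns tracking `FullCP` on worst-case data. It does not restrict other valid procedures, such as split conformal, and typical i.i.d. samples may be easier. Second, our hard predictors are nonlinear, and they are nonsmooth where the loss is flat. Linear models may admit better constants. Third, we do not know the optimal cost for very few epochs or for $R\gg\sqrt n$.

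## References

- Abad Martinez, J., Bhatt, U., Weller, A., Cherubin, G. (2023). Approximating full conformal prediction at scale via influence functions. *AAAI*.
- Amir, I., Koren, T., Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Bhattacharyya, A., Zhang, B., Barber, R. F. (2026). Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200.
- Cong, J., Liu, J. (2026). Accelerating conformal prediction via approximate leave-one-out. arXiv:2606.31915.
- Gunn, S. (2026). How to sketch a learning algorithm. arXiv:2604.07328.
- Hara, S., Nitanda, A., Maehara, T. (2019). Data cleansing for models trained with SGD. *NeurIPS*.
- Hardt, M., Recht, B., Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- Johnson, R., Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
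- Lee, K., Zhang, Y. (2025). Leave-one-out stable conformal prediction. *ICLR*. arXiv:2504.12189.
- Ndiaye, E. (2022). Stable conformal prediction sets. *ICML*.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*
- Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Wu, Y., Dobriban, E., Davidson, S. B. (2020). DeltaGrad: rapid retraining of machine learning models. *ICML*.
- Zhang, Y., Zhang, W., Bald, S., Pingali, V., Chen, C., Goswami, M. (2022). Stability of SGD: tightness analysis and improved bounds. *UAI*.

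# Supplemental Materials

## A Useful Lemmas

**Lemma 1** (Nesterov, 2004, Theorem 2.1.5; Hardt et al., 2016). *If $G$ is convex and $h$-smooth, then*
$$\langle\nabla G(\theta)-\nabla G(\theta'),\theta-\theta'\rangle\ge\|\nabla G(\theta)-\nabla G(\theta')\|^2/h.$$
*Consequently, $\theta\mapsto\theta-\nabla G(\theta)$ is $1$-Lipschitz when $h\le2$.*

Let $H_\mu(t)$ equal $0$ for $t\le0$, $t^2/(2\mu)$ for $0\le t\le\mu$, and $t-\mu/2$ for $t\ge\mu$.

**Lemma 2.** *1) For a closed convex set $A$, the function $H_\mu(\operatorname{dist}(\cdot,A))$ is convex, $1$-Lipschitz and $1/\mu$-smooth. 2) If $G_1,G_2$ are convex, so is $H_\mu(G_1-G_2)+G_2$.*

*Proof.* The first function is the Moreau envelope, with parameter $\mu$, of the convex $1$-Lipschitz function $\operatorname{dist}(\cdot,A)$. For the second claim, $H_\mu(s-t)+t$ is convex and nondecreasing in both arguments. ∎

## B Proofs of Theorems

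We work in units where
$$\eta=\nu=\tau=1,\qquad\rho=1/R,\qquad\varphi=h.$$
An instance $(\bar f,\bar\ell)$ in these units corresponds to $f_\theta=\tau\bar f_{\theta/r}$ and $\ell(y,t)=(r^2/\eta)\bar\ell(y/\tau,t/\tau)$ in the original ones, where $r=R\eta\rho$.

### B.1 Proof of Theorem 1

Replacing $h$ by $\min\{h,1\}$ changes the bound by at most a factor of two, so assume $h\le1$. Fix $\beta\in(0,1/100]$ with $\epsilon_0<(1-28\beta)\epsilon^*$. Implicit constants depend only on $\alpha$ and $\beta$. The constant $C$ is chosen last, so $R$, $n$ and $hT$ are as large as needed.

**Step 1: Parameters.** Put
$$n'=\lfloor\alpha n/2\rfloor,\quad U=n'/4,\quad P=\lceil\beta^{-3}\rceil,\quad B=\lfloor\beta R/(8P)\rfloor,\quad g_0=\lceil200P/h\rceil.$$
Then $n'B\asymp T$ and $g_0\le n'B$. For an integer $1\le g\le g_0$, let $L=\lfloor n'B/g\rfloor\asymp T/g$. Fix a map $k:[n']\times[B]\to[L]$ under which every value has between $g$ and $2g$ preimages.

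Given $a>0$, let $\mu=a/P$ and $F=h\mu/200$, so that $a\le g_0F\le2a$. We use one of two settings:

- **(I)** $g=g_0$, $\ a=1/(\beta\sqrt L)$, $\ \sigma=1-27\beta$, $\ \bar\zeta=a$.
- **(II)** $g\le g_0$, $\ a=(hT)^{-1/2}$, $\ \sigma=gF\sqrt L/8$, $\ \bar\zeta=20PgF$.

In (II), $\sigma\ge c_1\sqrt{gh}$ for a constant $c_1>0$. Let $g_1=\lceil\epsilon^2/(c_1^2h)\rceil$. Use (II) with $g=g_1$ if $g_1\le g_0$, and use (I) otherwise. In either case $g\le g_1$ and $a\asymp(hT)^{-1/2}$, and we have
$$L\gtrsim T\min\{1,h/\epsilon^2\},\quad \epsilon^*(1-\beta)\sigma>\epsilon,\quad \bar\zeta\lesssim\sigma/\sqrt L,\quad a\le1,\quad F\lesssim T^{-1/2}.\tag{1}$$

**Step 2: The instance.** The covariates are just indices, $X_i=i$. The parameter is $\theta=(u,v,z)$, initialized at zero. Here $u\in\mathbb R$, $v\in\mathbb R^m$, and $z$ has blocks $z_{jk}\in\mathbb R^d$ for $j\in[m]$, $k\in[L]$. The dimension $d$ is chosen in Step 5. Draw independent uniform unit vectors $w_{jk}\in\mathbb R^d$, and write
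$$\zeta_{jk}=\langle w_{jk},z_{jk}\rangle,\qquad z_j=(z_{jk})_{k\in[L]}.$$

The coordinate $u$ serves as a clock. Starting at $u^*=(1-3\beta)U$, place $PB$ consecutive half-open *windows* of length $8U/R$. They end by $(1-2\beta)U$. Label them $(p,s)\in[P]\times[B]$ in lexicographic order, and call those with first label $p$ *stage $p$*.

By rescaling a fixed smooth function, choose $\chi_{ps}:\mathbb R\to[0,4]$ that vanishes on the middle half of window $(p,s)$ and equals $4$ outside its middle three quarters. Then $|\chi_{ps}'|\lesssim R/n$ and $|\chi_{ps}''|\lesssim R^2/n^2$.

With $\Lambda=8U/\beta$, define
$$K(u)=\frac{H_\Lambda(\Lambda/2-u)}{2R},\qquad M=4H_1\big(\|(v,z)\|-2\big),$$
$$\xi_{jk}^p=p\mu(v_j-2\beta)-\zeta_{jk},\qquad \Pi_{pk}=H_\mu\Big(\big\|\big((\xi_{jk}^p)_+\big)_{j\in[m]}\big\|\Big),$$
and, for $i\in[n']$,
$$G_i=K(u)+FM+F\sum_{p,s}H_\mu\big(\Pi_{p,k(i,s)}-M-\chi_{ps}(u)\big).\tag{2}$$

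Let $\tilde\zeta_j\in\mathbb R^L$ be $(\zeta_{jk})_k$ with each entry clipped to $[0,\bar\zeta]$. Set
$$\psi_j=\min\big\{1,\ (3-\|z_j\|)_+,\ (\|\tilde\zeta_j\|-\beta\sigma)_+\big\}.$$
This is a $1$-Lipschitz function of $z_j$.

Draw $J$ uniformly from $[m]$, and draw signs as follows, all independently of $w$.

- For uniform accuracy, $b_J$ is a fair sign, all other $b_j$ are zero, and $\Psi=\sum_jb_j\psi_j$.
- For accuracy on average, the $b_j$ are independent fair signs, independent of $J$, and $\Psi=(\max_{b_j=1}\psi_j-\max_{b_j=-1}\psi_j)/\sqrt2$. An empty maximum is zero.

In both cases $|\Psi|\le1$ and $\Psi$ is $1$-Lipschitz. In the second case this holds because the two maxima depend on disjoint coordinates.

Take $\mathcal Y=[-3,3]$, and set all training responses and all $y_j$ to zero. With $\mu_0=1/(hR)$, use a Huber loss with an insensitive zone:
$$\ell(y,t)=H_{\mu_0}(|t-y|-10)/R.$$
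The predictions are
$$f_\theta(X_i)=\begin{cases}RG_i+\mu_0+13,& i\le n',\\ 5-\Psi,& n'<i\le n,\\ \max\{\beta(u^*-u)-(1-\beta)v_j,\ 5+b_j\psi_j\},& i=n+j.\end{cases}$$
For every $y\in\mathcal Y$, the three resulting losses are $G_i$ plus a constant, zero, and
$$H_{\mu_0}\big(\beta(u^*-u)-(1-\beta)v_j-y-10\big)/R.\tag{3}$$
The instance does not depend on the schedule.

**Step 3: Admissibility.** The loss (3) is convex, $1/R$-Lipschitz and $h$-smooth. The last two kinds of prediction are $1$-Lipschitz. It remains to check $G_i$.

By Lemma 2 and $p\mu\le1$, each $\Pi_{pk}$ is convex, $\sqrt2$-Lipschitz and $2/\mu$-smooth. It vanishes at $(v,z)=0$. Likewise, $M$ is convex, $4$-Lipschitz and $4$-smooth. With $t=\|(v,z)\|$, we have $\Pi_{pk}-M\le\sqrt2t-(4t-10)_+$. Hence
$$\Pi_{pk}-M<4\ \text{ everywhere},\qquad \Pi_{pk}-M<0\ \text{ when }\|(v,z)\|\ge4.\tag{4}$$
So each summand in (2) vanishes outside the middle three quarters of its window. Locally, at most one summand is nonzero.

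*Convexity.* Where no summand is present, $G_i=K+FM$ is convex. Inside a window,
$$G_i/F=H_\mu\big((\Pi-\chi+K/F)-(M+K/F)\big)+(M+K/F).$$
There $K''=1/(2R\Lambda)\asymp1/T$, while
$$TF|\chi''|\lesssim R^{5/2}n^{-3/2}\le n^{-1/4}.$$
Thus $K/F-\chi$ is convex on the window, and Lemma 2 applies. So $G_i$ is locally convex everywhere, hence convex.

*Lipschitz constant.* We have $\|\nabla G_i\|\le1/(2R)+O(F)\le1/R$, because $RF\lesssim\sqrt{R/n}$.

*Smoothness.* Since $|\chi'|,|\chi''|,\mu\le1$, the smoothness constant is at most
$$\frac1{2R\Lambda}+\frac F\mu\big\{(\sqrt2+5)^2+2+5+4\big\}\le O(1/T)+\frac{53h}{200}\le h.$$

**Step 4: The augmented runs.** Fix $j$ and $y\in\mathcal Y$. We claim that at $\hat\theta_j^y$,
$$z_{j'}=0\ \ (j'\ne j),\qquad\|z_j\|\le1,\qquad0\le\zeta_{jk}\le\bar\zeta,\qquad\sum_k\zeta_{jk}^2\ge\sigma^2.\tag{5}$$

*The clock.* For $u\in[0,2U]$, we have $-K'(u)=(1-\beta u/(4U))/(4R)$. Also $F|\chi'|\le\beta/(8R)$. A step on $i\le n'$ therefore increases $u$ by between $(1-\beta)/(4R)$ and $(1+\beta)/(4R)$. A request step increases $u$ by between $0$ and $\beta/R$. The other steps do nothing.

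Each epoch thus advances $u$ by between $(1-\beta)U/R$ and $(1+2\beta)U/R$. It follows that $u$ stays in $[0,2U]$ and passes every window. The middle half of each window contains a complete epoch, and each window meets at most ten epochs.

*Before the windows.* While $u<u^*$, only request steps change $(v,z)$. Each adds at most $(1-\beta)/R$ to $v_j$, so $M=0$. Since $\mu_0=n/(hT)$, we have $\beta^2U\ge\mu_0+14$. By (3), the increment is therefore exactly $(1-\beta)/R$ whenever $u\le(1-4\beta)U$. This covers at least $(1-7\beta)R$ epochs.

Consequently, on reaching $u^*$, the variable $x=v_j-2\beta$ has a value $x_0\in[1-10\beta,1-2\beta]$. From then on, (3) has zero gradient as long as $v_j\ge0$.

*Inside the windows.* Write $\zeta_k=\zeta_{jk}$ and $E=x^2+\sum_k\zeta_k^2$. We verify by induction that:

- $v_{j'}=0$ and $z_{j'}=0$ for $j'\ne j$;
- $z_{jk}=\zeta_kw_{jk}$ with $0\le\zeta_k\le a$;
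- $x\ge0$ and $E\le x_0^2$.

These conditions give $\|(v,z)\|\le1$, so $M$ is inactive. They also give $\xi_{j'k}^p<0$ for $j'\ne j$.

Consider a step on $i\le n'$ in window $(p,s)$. We call it a *visit* to $k=k(i,s)$. With $\xi=p\mu x-\zeta_k$, its effect on $(v,z)$ is
$$x\leftarrow x-p\mu\lambda,\qquad z_{jk}\leftarrow z_{jk}+\lambda w_{jk},\qquad \lambda=F\,H_\mu'\big(H_\mu(\xi)-\chi_{ps}(u)\big)H_\mu'(\xi).$$
Here $0\le\lambda\le\min\{F,\xi_+/200\}$. If $\lambda>0$, the new value of $\xi$ is $\xi-\lambda(1+p^2\mu^2)\ge0$. So after the step $0\le\zeta_k\le p\mu x\le a$, and in particular $x\ge0$. The change in $E$ is
$$-2\lambda\xi+\lambda^2(1+p^2\mu^2)\in[-2\lambda\xi,0].\tag{6}$$
This completes the induction.

During this phase $x$ never increases and no $\zeta_k$ decreases. In every stage, each $k$ receives at least $g$ visits in the middle half of a window. At such a visit, $\xi\ge2\mu$ implies $\lambda=F$.

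*Setting (I).* Since $gF\ge a$, these $g$ visits bring $p\mu x-\zeta_k$ down to at most $2\mu$, where it stays for the rest of stage $p$. Passing to the next stage adds at most $\mu$, and stage $1$ begins with $\xi\le\mu$. Thus $\xi\le3\mu$ at every visit.

The sum of all the $\lambda$ is $\sum_k\zeta_k\le aL$. By (6), the final value of $E$ is at least
$$x_0^2-6\mu aL=x_0^2-6/(\beta^2P)\ge1-26\beta.$$
At the end, $ax\le\zeta_k+2\mu$ for every $k$, and $E\le1$ gives $\min_k\zeta_k\le L^{-1/2}=\beta a$. Hence $x\le2\beta$ and $\sum_k\zeta_k^2\ge1-27\beta\ge\sigma^2$. This proves (5).

*Setting (II).* The total decrease of $x$ is at most $TFa=1/(200P)$, so $x\ge1/2$ throughout. Consider $g$ middle-half visits to $k$ in stage $P$. If all have $\xi\ge2\mu$, then $\zeta_k\ge gF$. Otherwise, at one of them, $\zeta_k\ge ax-2\mu\ge a/4\ge gF/8$. In addition, $k$ receives at most $20Pg$ visits in total, so $\zeta_k\le20PgF$. This again proves (5).

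*The margins.* At $\hat\theta_j^y$, (5) gives $\psi_j\ge(1-\beta)\sigma$ and $\psi_{j'}=0$ for $j'\ne j$. The first $n'$ training scores exceed $13$, and all others equal $5-\Psi\le6$. Since $\lceil(1-\alpha)(n+1)\rceil\le n-n'$, we get $Q=5-\Psi$.

The affine branch of the test prediction is negative at the end, so the test score is $5+b_j\psi_j-y$. Also $b_j\psi_j+\Psi=\epsilon^*b_j\psi_j$ for either choice of $\Psi$. Using (1),
$$\Gamma_J(y)=b_J\gamma(y)-y,\qquad\text{where }\gamma(y)=\epsilon^*\psi_J(\hat\theta_J^y)>\epsilon.\tag{7}$$

An $\epsilon$-accurate estimate of $\Gamma_J(0)$ therefore has sign $b_J$. Similarly, a successful set $\mathcal C_J$ contains $-\epsilon$ exactly when $b_J=-1$. Every method covered by the theorem thus guesses $b_J$ with probability at least $2/3$.

**Step 5: Counting calls.** Suppose the method makes at most $N_0$ paid calls in expectation on every instance. Stop it if it attempts more than $N=24N_0$ calls. By Markov's inequality, this loses probability at most $1/24$. We may assume $N\le mL$, since otherwise (1) finishes the proof.

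We run the method against a simulated oracle that discloses the hidden variables gradually. The base run has $(v,z)=0$ and needs no disclosure. The rules are as follows.

1. Suppose a paid call has $i\le n'$, $\|(v,z)\|<4$, and $u$ in window $(p,s)$. Disclose $w_{j,k(i,s)}$ for each $j$ with $v_j>\beta$. There are at most $16/\beta^2$ such $j$.
2. Request $j$ becomes *exposed* once more than $L_0=(\beta\sigma/(2\bar\zeta))^2$ of its vectors are disclosed. At that point, disclose $b_j$ and all of its vectors.
3. Answer the call with $(\xi_{jk}^p)_+$ replaced by zero for undisclosed $w_{jk}$, and with $\psi_j$ replaced by zero for unexposed $j$.
4. Answer the free final batch using the true $G_i$, still replacing $\psi_j$ by zero for unexposed $j$.

By (1), $L_0\gtrsim L$. The number of exposed requests is at most $e=16N/(\beta^2L_0)$.

*The simulation is faithful.* Let $\iota=\min\{\beta\mu/2,\ \beta\sigma/(2\sqrt L)\}$. Call the simulated run *good* if, at every queried point including the final batch, $|\zeta_{jk}|\le\iota$ whenever $w_{jk}$ is undisclosed and $\|z_{jk}\|\le4$.

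Each queried point and each decision to disclose is determined by the method's random bits and earlier disclosures. Conditional on these, the undisclosed vectors remain uniform, so $\mathbb E\zeta_{jk}^2=\|z_{jk}\|^2/d$. By Markov's inequality and a union bound, the run fails to be good with probability at most
$$\frac{16\,mL\,\{mL+m(n+1)\}}{d\,\iota^2}.$$
Choose $d$ to make this at most $1/24$.

On a good run, all answers agree with the true oracle. To see this for $G_i$, note that (4) makes the sum in (2) vanish near any call with $i\le n'$ not covered by rule 1. At a call covered by rule 1, each undisclosed coordinate of the relevant $\Pi_{pk}$ has $v_j\le\beta$. Hence $\xi_{jk}^p\le-\beta\mu+\iota<0$, and that coordinate contributes nothing nearby.

For an unexposed $j$, either $\|z_j\|>3$, or
$$\|\tilde\zeta_j\|^2\le L_0\bar\zeta^2+L\iota^2\le(\beta\sigma)^2/2.$$
In both cases $\psi_j$ vanishes near the queried point. By induction over the calls, the true and simulated runs coincide on the good event.

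*The sign stays hidden.* In the simulation, $\mathbb P(J\text{ is exposed})\le e/m$. For accuracy on average, this holds because $J$ is independent of the run. For uniform accuracy, the run agrees, until $J$ is exposed, with the simulation in which every $b_j$ is zero. That simulation is independent of $J$.

If $J$ is never exposed, flipping $b_J$ leaves the simulated run unchanged. So the probability that $J$ is unexposed and the guess is correct is at most $1/2$. Altogether,
$$\frac23\le\frac12+\frac em+\frac1{24}+\frac1{24}.$$
Hence $e\ge m/12$, which gives $N_0\gtrsim mL$. Dividing by $T$ and applying (1) proves the theorem. ∎

### B.2 Proof of Theorem 2

Set $\omega=\epsilon/21$. If $h\ge\omega^2$, refit for every request, at cost at most $2m$. Otherwise run Algorithm 1, in which $q\ge h$ and $q'\ge1/R$.

At a training slot, let $A=\nabla\ell_i(\theta+\Delta)-\nabla\ell_i(\theta)$. Lemma 1 and $q\ge h$ give
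$$\|\Delta-A/q\|^2\le\|\Delta\|^2-\|A\|^2/(qh).$$
So a training slot never increases $\|\Delta\|$, and it decreases $\mathbb E\|\Delta\|^2$ by at least $\mathbb E\|A\|^2/h$.

Before the $s$-th request slot, $\mathbb E\|\Delta\|\le(s-1)/R$. That slot therefore increases $\mathbb E\|\Delta\|^2$ by at most $2(s-1)/R^2+1/(R^2q')$. These increases sum to at most $2$. It follows that $\sum\mathbb E\|A\|^2\le2h$, where the sum is over all training slots.

The conditional mean of each randomized update of $\theta+\Delta$ is the exact update of the augmented run, which is $1$-Lipschitz by Lemma 1. The final mean squared error is thus at most the sum of the expected conditional variances:
$$\mathbb E\|\hat\theta+\Delta-\hat\theta_j^{y_j}\|^2\le\frac{2h}q+\frac{1-q'}{Rq'}\le3\omega^2.$$
By Markov's inequality, the error exceeds $\epsilon/6$ with probability less than $1/4$.

We now use the standard amplification of Nemirovski and Yudin (1983). Run $O(\log(1/\delta))$ independent copies, and select one that has more than half of the copies within distance $\epsilon/3$, if one exists. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the copies have error at most $\epsilon/6$. On that event the selection exists and has error at most $\epsilon/2$.

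The margin is $2$-Lipschitz in the parameter, so evaluating it at the selection gives error at most $\epsilon$. Each copy makes $qT+q'R\le(hT+1)/\omega^2=O(hT/\epsilon^2)$ calls in expectation. ∎

### B.3 Proof of Theorem 3

Write $Q_j=Q(\hat\theta_j^{y_j})$, and compare the runs for requests $j$ and $l$. By Lemma 1, training steps do not increase their distance.

Before the $s$-th request slot, each run is within $(s-1)/R$ of $\theta^{(s)}$. Its request gradient therefore differs from the one at $\theta^{(s)}$ by at most $h(s-1)/R$. Summing over $s$ and using the Cauchy–Schwarz inequality,
$$|Q_j-Q_l|\le\|\hat\theta_j^{y_j}-\hat\theta_l^{y_l}\|\le\|\mathbf g_j-\mathbf g_l\|+hR.$$

Call $j$ and $l$ *neighbors* if $\langle\mathbf g_j,\mathbf g_l\rangle>-\beta$. Since $\|\mathbf g_j\|\le1$, neighbors satisfy
$$|Q_j-Q_l|\le W:=\sqrt2+\beta+hR.$$
Any $t$ pairwise non-neighbors satisfy $0\le\|\sum\mathbf g_j\|^2\le t-t(t-1)\beta$, so $t\le1+1/\beta$.

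Let $J_1,\dots,J_\kappa$ be the pilots, and let $J_0$ be another independent uniform request. Call a position $l\in\{0,\dots,\kappa\}$ a *peak* if $Q_{J_l}>Q_{J_{l'}}$ for every other position $l'$ whose request is a neighbor of $J_l$. The requests at peaks are pairwise non-neighbors. By exchangeability,
$$\mathbb P(0\text{ is a peak})\le\frac{1+1/\beta}{\kappa+1}\le\delta.$$

If $0$ is not a peak, then $J_0$ has a neighboring pilot and $Q_{J_0}\in[Q_{J_0}^+-W,\ Q_{J_0}^+]$. The base fit gives the test score to within $1$. Hence $|\hat\Gamma_{J_0}-\Gamma_{J_0}(y_{J_0})|\le1+W/2$, which is the stated accuracy.

Finally, the algorithm makes $mR+\kappa(T+R)$ paid calls. This is at most $m/n+4/(\beta\delta)$ fits. ∎
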